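# Sharp exponents for the size of uniformly accurate Maximum Entropy potentials of spiking network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cofré and Cessac constructed the smallest Maximum Entropy potential exactly equivalent to a given spiking network model, and argued that its size is generically exponential in the number $N$ of neurons. We determine the growth of the minimal size when the equivalence need only hold up to an error $\delta$ per time bin, uniformly over stationary processes. Consider conditionally independent neurons with an analytic firing function (for example logistic or Gaussian), exponentially fading and possibly infinite memory, biases in a large enough bounded range, and total input weight at most $\lambda$. For fixed $\delta>0$, the number of spin monomials needed in the worst case is $N^{1+\alpha+o(1)}$, where $\alpha=\pi/(2\arctan\min\{1,\rho/\lambda\})$ and $\rho$ is an explicit constant of the firing function. For products of $0/1$ spike variables we prove polynomial upper and lower bounds. For the leaky Integrate and Fire model with independent centered Gaussian weights of variance $J^2/N$, the minimal size is $\exp(N^{1/2+o(1)})$ with high probability, for both kinds of monomials.

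## I. INTRODUCTION

The spike trains of a neural network can be described in two ways. A neuro-mimetic model, such as a Generalized Linear Model (GLM) or an Integrate and Fire network, gives the probability of each spike in terms of synaptic weights, stimulus and past activity. A Maximum Entropy (MaxEnt) model prescribes the averages of some monomials in the spike variables and assumes nothing else [2]. The second description is useful only when the list of monomials is short.

Cofré and Cessac [1] related the two descriptions exactly. They showed that a Markov chain on spike patterns with positive transition probabilities has a unique canonical potential, that no equivalent potential has fewer terms, and that the terms can be computed from periodic orbits. For $N$ neurons and range $R$ there can be $2^{NR}-2^{N(R-1)}$ terms. They argued that neuro-mimetic models generically need a number of this order, and left open whether terms of high degree have little influence.

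Later work obtains smaller models in particular situations. The leak allows the memory to be truncated [3], which by itself leaves a count exponential in $N$. Sparse connectivity forces some interactions to vanish [4]. The minimax entropy principle asks for the best short list of constraints, and it has been solved for trees of pairwise correlations [5]. To our knowledge, the number of constraints that a neuro-mimetic model requires at a given accuracy has not been determined.

We extend the minimality theorem of [1], for neuro-mimetic models, from zero error to positive error. The error is measured by a distance that vanishes exactly on the equivalence relation used in [1]. We address three questions.

***Question 1:*** *If each neuron receives a bounded total weight, possibly spread over all other neurons, how many constraints give an error $\varepsilon$ per neuron and per time bin?*

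Under the analyticity and fading memory assumptions of section II, $N\varepsilon^{-\alpha-o(1)}$ spin monomials are enough. The count is linear in $N$. It remains polynomial when the error of the whole network is fixed.

***Question 2:*** *Can another choice of monomials do better?*

In the worst case over these networks it cannot, whatever the degrees, ranges and coefficients. The exponent $\alpha$ equals $2$ up to a critical synaptic strength and increases strictly beyond it. For the $0/1$ monomials of [1] our two bounds differ, but both exponents grow linearly with the strength.

***Question 3:*** *What happens in the Integrate and Fire model of [1] when all weights are independent Gaussians of variance $J^2/N$?*

At any fixed total error, with high probability, the logarithm of the minimal size lies between $c\sqrt N$ and $C\sqrt N\log N$.

Several tools come from the theory of Boolean functions. The sampling of monomials is due to Bruck and Smolensky [6], and approximations of sigmoids by polynomials with controlled coefficients appear in [7]. Together these ideas suggest a polynomial upper bound with a non-optimal exponent. The approximate number of monomials of symmetric Boolean functions at constant error is estimated in [8], and trade-offs between degree and coefficient size in [9], in both cases up to at least constant factors in the exponent. The new points here are the exact exponent, a lower bound that adds up over neurons, and the result for random networks.

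Section II fixes the setting. Section III answers Questions 1 and 2, section IV answers Question 3, and section V discusses the scope of the results.

## II. SETTING

Write $\omega_k(t)=1$ if neuron $k$ fires in bin $t\in\mathbb Z$, and $\omega_k(t)=0$ otherwise. The corresponding spin is $s_k(t)=2\omega_k(t)-1$. A finite set $S$ of sites $x=(k,t)$ defines a *spin monomial* $s_S=\prod_{x\in S}s_x$ and a *spike monomial* $\prod_{x\in S}\omega_x$, both of degree $|S|$. A potential with $m$ terms is a constant plus a real linear combination of $m$ monomials of one kind. Monomials may be translated in time, so the potential can be put in the canonical form of [1] without adding terms.

For a function $G=\sum_Sc_Ss_S$ of finitely many spins, put $\|G\|_1=\sum_S|c_S|$. This norm is submultiplicative.

### Approximately equivalent potentials

For continuous potentials define
$$
\operatorname{dist}(\phi,\mathcal H)=\sup_{\nu,\nu'}\big(\nu[\phi-\mathcal H]-\nu'[\phi-\mathcal H]\big)\le 2\|\phi-\mathcal H\|_\infty ,
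$$
where $\nu,\nu'$ range over stationary probabilities. By Livšic's theorem [10], two potentials of finite range are at distance zero exactly when they differ by a coboundary and a constant. This is the equivalence of [1].

Let $K(\phi,\delta)$ be the least number of spin monomials in a potential $\mathcal H$ with $\operatorname{dist}(\phi,\mathcal H)\le\delta$. Let $K^{01}(\phi,\delta)$ be the same quantity for spike monomials. The canonical potential of [1] attains $K^{01}(\phi,0)$.

The distance controls the usual MaxEnt error. Let $\mu$ maximize $\mathcal S[\nu]+\nu[\phi]$, where $\mathcal S$ is the entropy rate. If $\operatorname{dist}(\phi,\mathcal H)\le\delta$, then
$$
\mathcal S[\nu]+\nu[\mathcal H]\le \mathcal S[\mu]+\mu[\mathcal H]+\delta\qquad\text{for every stationary }\nu. \tag{1}
$$
So the Kullback–Leibler rate of $\mu$ relative to the Gibbs distribution of $\mathcal H$ is at most $\delta$. Also, the MaxEnt distribution that matches $\mu$ on the monomials of $\mathcal H$ has entropy at most $\mathcal S[\mu]+\delta$.

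### Neuro-mimetic models

The *firing function* $p$ is a nonconstant meromorphic function on $\mathbb C$ with $p(\mathbb R)\subset(0,1)$. We assume that
$$
\rho=\min\{|\operatorname{Im}u| : p(u)\in\{0,1,\infty\}\}
$$
is attained, and fix a minimizer $u_*$ with $\operatorname{Im}u_*=\rho>0$. The functions $f_+=\log p$ and $f_-=\log(1-p)$ are holomorphic for $|\operatorname{Im}u|<\rho$. The standard examples are the following.

- The logistic function $1/(1+e^{-u})$ has $\rho=\pi$.
- The binned exponential GLM, $1-\exp(-e^u)$, has $\rho=\pi/2$.
- The Gaussian distribution function $\Phi$ has $\rho\approx2.816$. The minimum is attained because $1-\Phi(u)=\Phi(-u)$ and, in each horizontal strip,
$$
\Phi(u)\sim \frac{e^{-u^2/2}}{-u\sqrt{2\pi}}\qquad(\operatorname{Re}u\to-\infty). \tag{2}
$$

Given the past, neurons fire independently at time $0$, neuron $k$ with probability $p(u_k)$. The normalized potential is
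$$
\phi=\sum_{k=1}^N\Big[\omega_k(0)f_+(u_k)+(1-\omega_k(0))f_-(u_k)\Big],\qquad u_k=b_{k,a}+\sum_xw_{k,a}(x)\,s_x . \tag{3}
$$
Here $x$ runs over sites at negative times, and $a\in\{1,2,\dots,\infty\}$ is the time since the last spike of neuron $k$. The dependence on $a$ allows a reset. The stationary laws of the network maximize $\mathcal S[\nu]+\nu[\phi]$ [11], so (1) applies to them.

For constants $\lambda,B,\Gamma>0$ and $0<\gamma<1$ we assume:

**(A)** $\sum_x|w_{k,a}(x)|\le\lambda$ and $|b_{k,a}|\le B$ for all $k$ and $a$.

**(B)** For every $D\ge1$, changing the spikes before time $-D$ changes each $u_k$ by at most $\Gamma\gamma^D$.

The number of synapses of a neuron is not restricted.

## III. METHOD

Fix $p,\lambda,B,\Gamma,\gamma$. Let $K_N(\delta)$ and $K_N^{01}(\delta)$ be the suprema of $K(\phi,\delta)$ and $K^{01}(\phi,\delta)$ over the networks (3) with $N$ neurons that satisfy (A) and (B). Put
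$$
\alpha(\lambda)=\begin{cases}2,&\lambda\le\rho,\\[1mm] \dfrac{\pi}{2\arctan(\rho/\lambda)},&\lambda>\rho,\end{cases}
\qquad\qquad
\beta=\tfrac32\,\alpha(2\lambda)+\frac{\log2}{\log(1/\gamma)} .
$$

**Theorem 1.** *For every $\eta>0$ there is $\varepsilon_0>0$, independent of $N$, such that the following holds for $0<\varepsilon<\varepsilon_0$.*

*(a) For every $N$,*
$$
K_N(N\varepsilon)\le N\varepsilon^{-\alpha(\lambda)-\eta},\qquad K^{01}_N(N\varepsilon)\le N\varepsilon^{-\beta-\eta}.
$$
*The potentials can be chosen with range and degree $O(\log(1/\varepsilon))$.*

*(b) If $B\ge|\operatorname{Re}u_*|+\lambda$ and $N\ge3\log^3(1/\varepsilon)$, then*
$$
K_N(N\varepsilon)\ge N\varepsilon^{-\alpha(\lambda)+\eta},\qquad K^{01}_N(N\varepsilon)\ge N\varepsilon^{-\alpha(\lambda/2)+\eta}.
$$

*In particular, for such $B$ and every fixed $\delta>0$, $K_N(\delta)=N^{1+\alpha(\lambda)+o(1)}$ as $N\to\infty$.*

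The last statement is the case $\varepsilon=\delta/N$. We first construct the potential, and then show that the number of its terms cannot be substantially reduced.

### Sampling the monomials

**Lemma 1** (Bruck and Smolensky [6]). *Let $G$ be a function of $V$ spins and let $\delta>0$. Some linear combination of at most $\lceil2(V+1)\|G\|_1^2/\delta^2\rceil$ monomials of $G$ is uniformly within $\delta$ of $G$.*

*Proof.* Draw $m$ sets $S$ independently with probabilities $|c_S|/\|G\|_1$, and average the functions $\|G\|_1\operatorname{sgn}(c_S)s_S$. By Hoeffding's inequality, the error exceeds $\delta$ somewhere with probability at most $2^{V+1}\exp(-m\delta^2/2\|G\|_1^2)$. This is less than $1$ for the stated $m$. ∎

### Removing the singularities

To apply Lemma 1 we need an approximation of $\phi$ with small norm $\|\cdot\|_1$. The Taylor series of $f_\pm$ may diverge when $\lambda>\rho$. We use instead a sinc kernel with Gaussian damping, a standard device in sampling theory, after a conformal change of variable.

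**Lemma 2.** *Let $0<\theta<\pi/4$, $\tau=\min\{\theta,\pi/4-\theta\}$ and $0<\varepsilon<1\le M$. Let $g$ be real on $[-1,1]$, holomorphic near the rectangle $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le\tan\theta$, and bounded by $M$ on it. There is a holomorphic function $Q$ on the unit disc, with real Taylor coefficients, such that*
$$
|Q-g|\le\varepsilon\ \text{ on }(-1,1),\qquad |Q|\le\varepsilon X\ \text{ on the disc},\qquad X=\Big(\frac{7M}{\tau\varepsilon}\Big)^{\pi/(4\theta)} . \tag{4}
$$

*Proof.* The map $\tanh$ sends the strip $|\operatorname{Im}\zeta|<\pi/4$ conformally onto the unit disc. Since
$$
\tanh(x+iy)=\frac{\sinh2x+i\sin2y}{\cosh2x+\cos2y},
$$
it sends the strip $|\operatorname{Im}\zeta|\le\theta$ into the rectangle. Put $F=g\circ\tanh$ and, for $\kappa>0$,
$$
E(w)=\int_{\mathbb R}F(\zeta)\,e^{-(\zeta-w)^2}\,\frac{\sin\kappa(\zeta-w)}{\pi(\zeta-w)}\,d\zeta .
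$$
This function is entire, real on $\mathbb R$, and bounded on horizontal strips.

Let $y=\operatorname{Im}w\in\{0,\pm\pi/4\}$. Move the contour to $\operatorname{Im}\zeta=-\theta$ and split the sine into two exponentials. Then move the part containing $e^{i\kappa(\zeta-w)}$ to $\operatorname{Im}\zeta=\theta$. This crosses the pole $\zeta=w$ only when $y=0$. Hence $E=F+I_+-I_-$ for $y=0$, and $E=I_+-I_-$ for $y=\pm\pi/4$, where
$$
I_\pm(w)=\frac1{2\pi i}\int_{\operatorname{Im}\zeta=\pm\theta}F(\zeta)\,e^{-(\zeta-w)^2}\,\frac{e^{\pm i\kappa(\zeta-w)}}{\zeta-w}\,d\zeta .
$$
On these contours $\tau\le|\operatorname{Im}(\zeta-w)|\le\pi/2$, so
$$
|I_+|+|I_-|\le\frac{e^{\pi^2/4}}{\sqrt\pi}\,\frac M\tau\,e^{\kappa(|y|-\theta)}\le\frac{7M}\tau\,e^{\kappa(|y|-\theta)} .
$$
Choose $\kappa$ so that $7Me^{-\kappa\theta}/\tau=\varepsilon$. Then $|E-F|\le\varepsilon$ on $\mathbb R$, and $|E|\le\varepsilon X$ on the lines $y=\pm\pi/4$. By the Phragmén–Lindelöf principle the second bound holds between these lines. Take $Q=E\circ\tanh^{-1}$. ∎

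### Construction of the potential

The next statement keeps all constants explicit, because section IV uses it with $\lambda$ growing.

**Proposition 1.** *Let $\phi$ satisfy (A) and (B), and let $0<\varepsilon<1$. Choose $L>\lambda$ and $0<r<\min\{\rho,L\}$, and put $q=\lambda/L$, $\theta=\arctan(r/L)$. Let $M\ge1$ bound $|f_\pm|$ and $|f'_\pm|$ on $|\operatorname{Re}u|\le B+2L$, $|\operatorname{Im}u|\le r$. Let $X$ be as in (4), and let $D\ge1$ be the least integer with $M\Gamma\gamma^D\le\varepsilon$. Then*
$$
K(\phi,8N\varepsilon)\le17\,N\,(D+1)^3(1-q)^{-2}X^2 . \tag{5}
$$
*The potential has range at most $D+1$ and degree at most $d+D+1$, where $d=\big\lceil\log\frac X{1-q}\big/\log\frac1q\big\rceil$.*

*Proof.* **Step 1: cutting the memory.** Replace all spins before time $-D$ by $-1$. By (B), $\phi$ changes by at most $N\varepsilon$. It becomes
$$
\sum_{k=1}^N\ \sum_{a\in\{1,\dots,D,\infty\}}\ \sum_\pm\chi_{k,a,\pm}\,f_\pm(b'_{k,a}+v_{k,a}).
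$$
Here $|b'_{k,a}|\le B+\lambda$, and $v_{k,a}$ is a linear form with $\|v_{k,a}\|_1\le\lambda$. The function $\chi_{k,a,\pm}$ indicates that $s_k(0)=\pm1$ and that the time since the last spike is $a$. It is a product of at most $D+1$ factors $(1\pm s_x)/2$, so $\|\chi_{k,a,\pm}\|_1\le1$. For each $k$ exactly one indicator is nonzero.

**Step 2: a polynomial of small norm.** Apply Lemma 2 to $g(z)=f_\pm(b'_{k,a}+Lz)$. By Cauchy's estimate, the Taylor coefficients of $Q$ are at most $\varepsilon X$ in modulus. The Taylor polynomial $Q_d$ of degree $d$ is therefore within $2\varepsilon$ of $g$ on $[-q,q]$, and $\|Q_d(v_{k,a}/L)\|_1\le\varepsilon X/(1-q)$. Substituting these polynomials gives a function $G$ of $N(D+1)$ spins, of degree at most $d+D+1$, with
$$
\|\phi-G\|_\infty\le3N\varepsilon,\qquad\|G\|_1\le\frac{2N(D+1)\varepsilon X}{1-q}.
$$

**Step 3: sampling.** Lemma 1 with $\delta=N\varepsilon$ gives $\mathcal H$ with $\|\phi-\mathcal H\|_\infty\le4N\varepsilon$ and with at most the number of terms in (5). ∎

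**Proof of Theorem 1(a).** Apply Proposition 1 with $\varepsilon/8$. For fixed $L$ and $r$, both $D$ and $d$ are $O(\log(1/\varepsilon))$, and $X^2=O(\varepsilon^{-\pi/(2\theta)})$. As $L\downarrow\lambda$ and $r\uparrow\min\{\rho,\lambda\}$, the exponent $\pi/(2\theta)$ tends to $\alpha(\lambda)$. This proves the first bound.

For the second, take $L=2\lambda$ and let $r\uparrow\min\{\rho,2\lambda\}$, so that $\pi/(2\theta)\to\alpha(2\lambda)$. Each spin monomial expands into at most $2^{d+D+1}$ spike monomials. Finally, $2^d\le4X$ and $2^D=O(\varepsilon^{-\log2/\log(1/\gamma)})$. ∎

### A lower bound for one neuron

Put $f(z)=f_\pm(\operatorname{Re}u_*+\lambda z)$, with the sign $-$ if $p(u_*)=1$ and the sign $+$ otherwise. Then $f$ is holomorphic near $[-1,1]$. Its derivative is a logarithmic derivative, so it is meromorphic on $\mathbb C$ with simple poles. One of them is $z_*=i\rho/\lambda$.

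In the rest of this section $\varepsilon$ tends to $0$ along a sequence, $\ell=\log(1/\varepsilon)$, and $n$ is the least odd integer with $n\ge\ell^3$. We write $A\lesssim A'$ for $A\le e^{o(\ell)}A'$. The mean of the coordinates of $x\in\{\pm1\}^n$ is $\bar x$.

**Lemma 3.** *Let $\alpha'\ge0$. Suppose that for each $\varepsilon$ there is a polynomial $P$ on $\{\pm1\}^n$ with $m\lesssim\varepsilon^{-\alpha'}$ monomials and $\max_x|P(x)-f(\bar x)|\lesssim\varepsilon$. Then $\alpha'\ge\alpha(\lambda)$.*

We reduce to one variable by the symmetrization of Minsky and Papert [12], followed by a truncation in the manner of Razborov [13].

*Proof.* Fix $t\in(0,1)$.

**Step 1: coefficients of high degree.** Restrict to the set where $\prod_jx_j=1$. There $x_S=x_{S^c}$, and the $x_S$ with $|S|<n/2$ form an orthonormal basis. Write $P=\sum c_Sx_S$ and $f(\bar x)=\sum\hat f_Sx_S$ in this basis. The number of terms of $P$ does not increase.

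The coefficient $\hat f_S$ depends only on $|S|$, so Parseval's identity gives $|\hat f_S|\le C\binom n{|S|}^{-1/2}$. Put $j_0=\lceil\ell/\sqrt{\log\ell}\,\rceil$. For $j_0<|S|<n/2$ we have $\binom n{|S|}\ge(n/j_0)^{j_0}\ge\ell^{2j_0}$, and hence $|\hat f_S|\le C\varepsilon^{\sqrt{\log\ell}}$. The Cauchy–Schwarz inequality over the terms of $P$ gives
$$
\sum_{|S|>j_0}|c_S|\le\sqrt m\,\Big(\sum_S|c_S-\hat f_S|^2\Big)^{1/2}+Cm\,\varepsilon^{\sqrt{\log\ell}}\lesssim\varepsilon^{1-\alpha'/2}. \tag{6}
$$

**Step 2: symmetrization.** The average of $x_S$ over the sets of size $j$ is $k_j(\bar x)$, where the Krawtchouk polynomials $k_j$ satisfy
$$
k_0=1,\qquad k_1=z,\qquad(n-j)k_{j+1}=nzk_j-jk_{j-1}.
$$
By induction, for complex $|z|\le1$, for $j=O(\ell)$ and for small $\varepsilon$,
$$
|k_j(z)|\le\prod_{i<j}\frac{n+i}{n-i}\le2. \tag{7}
$$
We also claim that
$$
|k_j(\bar x)|\le(n+1)\,e^{-(1-t)j/2}\qquad\text{if }|\bar x|\le t,\ 0<j<n/2. \tag{8}
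$$
Indeed, $\binom njk_j(\bar x)$ is the coefficient of $y^j$ in $\prod_i(1+x_iy)$. On the circle $|y|=r$, the inequality of arithmetic and geometric means bounds this product by $(1+r^2+2tr)^{n/2}$. For $r=j/(n-j)$, the term $\binom njr^j$ is the largest in the expansion of $(1+r)^n$. Cauchy's estimate then gives
$$
|k_j(\bar x)|\le(n+1)\big(1-2(1-t)j(n-j)/n^2\big)^{n/2},
$$
which implies (8).

Let $a_j=\sum_{|S|=j}c_S$ and $d=\lceil(\alpha'+1)\ell/(1-t)\rceil$. Define
$$
Q=Q_0+Q_1,\qquad Q_0=\sum_{j\le j_0}a_jk_j,\qquad Q_1=\sum_{j_0<j\le d}a_jk_j .
$$
The average of $P$ over permutations of the coordinates is $\sum_ja_jk_j(\bar x)$. By (6) and (8), $|Q-f|\lesssim\varepsilon$ at the points of $1+(4/n)\mathbb Z$ lying in $[-t,t]$.

**Step 3: bounds on $Q$.** Since $f$ is holomorphic near $[-1,1]$, there is a polynomial $\tilde f$ of degree $O(\ell)$ with $|f-\tilde f|+|f'-\tilde f'|\le\varepsilon$ on that interval. Markov's inequality on $[-t,t]$ gives $\|(Q-\tilde f)'\|_\infty\le C\ell^2\|Q-\tilde f\|_\infty$. The grid has spacing at most $4\ell^{-3}$, so $\|Q-\tilde f\|_\infty$ is at most twice the maximum on the grid. Therefore
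$$
|Q-f|+|Q'-f'|\lesssim\varepsilon\qquad\text{on }[-t,t]. \tag{9}
$$
By (6), (7) and Cauchy's estimate,
$$
|Q_1|+|Q_1'|\lesssim\varepsilon^{1-\alpha'/2}\qquad\text{for }|z|\le t. \tag{10}
$$
Thus $|Q_0|\lesssim1+\varepsilon^{1-\alpha'/2}$ on $[-t,t]$. Passing from this interval to a fixed disc increases the maximum of a polynomial of degree $j_0$ by a factor at most $C^{j_0}=e^{o(\ell)}$. Hence
$$
|Q_0'|\lesssim1+\varepsilon^{1-\alpha'/2}\qquad\text{on every fixed disc}. \tag{11}
$$

**Step 4: the pole.** Fix $T>\max\{1,|z_*|\}$. Let $\Pi$ be the monic polynomial with simple zeros at the poles of $f'$ in $|z|\le T$. For every polynomial $R$, the function $g_R=\Pi\cdot(R'-f')$ is holomorphic on this disc. Its value at $z_*$ is a nonzero constant that does not depend on $R$.

Suppose that $\alpha'<2$. By (9)–(11), $|g_{Q_0}|\lesssim\varepsilon^{1-\alpha'/2}$ on $[-t,t]$ and $|g_{Q_0}|\lesssim1$ on $|z|\le T$. The two-constants theorem, in the disc slit along $[-t,t]$, gives $g_{Q_0}(z_*)\to0$. This is impossible. So $\alpha'\ge2$, which settles the case $\lambda\le\rho$.

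Now let $\lambda>\rho$ and take $t>\rho/\lambda$. By (9)–(11), $|g_Q|\lesssim\varepsilon$ on $[-t,t]$ and $|g_Q|\lesssim\varepsilon^{1-\alpha'/2}$ on $|z|\le t$. Apply the three-lines theorem to $g_Q(t\tanh w)$ on $0\le\operatorname{Im}w\le\pi/4$. The point $z_*$ corresponds to $w=i\theta_t$, where $\theta_t=\arctan(\rho/(\lambda t))$. We obtain
$$
|g_Q(z_*)|\lesssim\varepsilon^{\,1-2\alpha'\theta_t/\pi}.
$$
The left side is a positive constant, so $\alpha'\ge\pi/(2\theta_t)$. Let $t\uparrow1$. ∎

### From one neuron to many

In a network, monomials that join the inputs of different neurons might cancel the errors made on each neuron separately. The next lemma shows that they gain at most a squared logarithm.

**Lemma 4.** *Let $F$ be a function on $\{\pm1\}^n$ with $|F|\le C_0$, and let $0<\epsilon\le1/2$. Let $H$ be a polynomial with $m$ nonconstant monomials in $g$ disjoint groups $x^1,\dots,x^g$ of $n$ spins. Suppose that*
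$$
\Big|H-\sum_{i=1}^gF(x^i)\Big|\le g\epsilon\qquad\text{everywhere}.
$$
*Put $m_0=\max\{1,\lceil2m/g\rceil\}$. Then some polynomial with at most $m_0$ nonconstant monomials is uniformly within $C\epsilon\log^2(m_0/\epsilon)$ of $F$, where $C$ depends only on $C_0$.*

*Proof.* **Step 1: discarding crowded groups.** Assign each nonconstant monomial to the last group that it meets. Fewer than $g/2$ groups receive more than $m_0$ monomials. Average uniformly over the spins of those groups. This deletes the monomials that meet them and leaves the others unchanged. There remain $g'\ge g/2$ groups. After subtracting their uniform means from $H$ and $F$, we have
$$
\Big|H-\sum_iF(x^i)\Big|\le4g'\epsilon,\qquad|F|\le2C_0,\qquad|H|\le C_1g',
$$
with $C_1=2C_0+2$.

**Step 2: a bound on the coefficients.** This step is in the spirit of Håstad's estimate for polynomials with boundedly many occurrences of each variable [14], but it needs no bound on the degree. List the spins as $y_1,y_2,\dots$, group by group, and write
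$$
H=\sum_jy_jL_j(y_1,\dots,y_{j-1}).
$$
Each $L_j$ has at most $m_0$ terms, counting its constant term. Draw the spins in order, giving $y_j$ the conditional mean $\operatorname{sgn}(L_j)/(2m_0)$. Every nonconstant monomial then has expectation at most $1/(2m_0)$ in modulus, as one sees by conditioning on the spins before its last one. If $c\,y_S$ is the term of $L_j$ with the largest $|c|$, then
$$
\mathbb E|L_j|\ge|\mathbb E[y_SL_j]|\ge|c|\Big(1-\frac{m_0-1}{2m_0}\Big)\ge\frac{\|L_j\|_1}{2m_0}.
$$
Since $\mathbb EH=\sum_j\mathbb E|L_j|/(2m_0)$, we get $\|H\|_1\le4m_0^2C_1g'$.

**Step 3: isolating the groups.** Let $H_i$ be the sum of the terms of $H$ contained in group $i$. Fix any configurations $\xi^i\in\{\pm1\}^n$. Independently for each $i$, let $x^i$ equal $\xi^i$ with probability $t$, and be uniform otherwise. A monomial that meets $j$ groups has expectation $\pm t^j$. Hence
$$
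R(t)=\frac1{g'}\,\mathbb E\Big[H-\sum_iF(x^i)\Big]
$$
is a polynomial with $|R|\le4\epsilon$ on $[0,1]$ and
$$
R'(0)=\frac1{g'}\sum_i(H_i-F)(\xi^i).
$$
The moduli of its coefficients sum to at most $4m_0^2C_1+2C_0$. So truncating it at a suitable degree $d=O(\log(m_0/\epsilon))$, with $d\ge1$, changes it by at most $\epsilon$ on $[0,1/2]$. Markov's inequality on that interval gives $|R'(0)|\le20d^2\epsilon$.

Choose the $\xi^i$ first to maximize and then to minimize $H_i-F$. The average over $i$ of the oscillation of $H_i-F$ is thus at most $40d^2\epsilon$. Some $H_i$, plus a constant, is the required polynomial. ∎

**Proof of Theorem 1(b).** We may assume $\eta<1$. Suppose that the first bound fails along a sequence $\varepsilon\to0$, with $N\ge3\ell^3$. Put $\alpha'=\alpha(\lambda)-\eta$ and $g=\lfloor N/(2n+1)\rfloor\ge N/(4n+2)$.

Form $g$ disjoint groups of $n$ input neurons, and give each group its own output neuron with
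$$
u_k=\operatorname{Re}u_*+\frac\lambda n\sum_{j\text{ in the group}}s_j(-1).
$$
All other neurons have $u_k=0$. This network satisfies (A) and (B). So there is a potential $\mathcal H$ with at most $N\varepsilon^{-\alpha'}$ terms and $\operatorname{dist}(\phi,\mathcal H)\le N\varepsilon$.

The point mass on a spike train that is constant in time is stationary. Hence $\phi-\mathcal H$ has oscillation at most $N\varepsilon$ over such trains. On them, a monomial of any range reduces to a single monomial in $N$ spins. Fix the output spins at the sign used to define $f$, and fix the spins of the unused neurons. Then $\phi$ equals $\sum_if(\bar x^i)$ plus an affine function of the input spins.

We absorb this affine function into $\mathcal H$, at the cost of at most $N$ terms. Lemma 4 now applies with $\epsilon=(4n+2)\varepsilon$ and $m_0\lesssim\varepsilon^{-\alpha'}$. It gives a polynomial as in Lemma 3, so $\alpha'\ge\alpha(\lambda)$. This is a contradiction.

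For spike monomials, give each group $n$ pairs of inputs, with weights $\lambda/(2n)$ and bias $\operatorname{Re}u_*+\lambda/2$. Restrict to constant trains and fix the other neurons as before. Then silence one input in each pair, chosen independently and uniformly. A spike monomial of degree $j$ survives with probability at most $2^{-j}$, and in that case it expands into $2^j$ spin monomials. So for some choice, the number of spin monomials is at most the original number of spike monomials. The outputs now have $u_k=\operatorname{Re}u_*+(\lambda/2)\bar x^i$, and the preceding argument applies with $\lambda/2$ in place of $\lambda$. ∎

## IV. THE DISCRETE TIME LEAKY INTEGRATE AND FIRE MODEL

### The normalized potential

The model of [1, 15] has weights $W_{kj}$, constant currents $I_k$, a threshold $\vartheta$, a noise level $\sigma_B>0$ and a leak $\gamma\in[0,1)$. We use the normalized potential given there, without cutting its memory, and call it $\phi_W$. It has the form (3) with $p=\Phi$ and
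$$
u_k=\frac1{\sigma_a}\Big(\sum_jW_{kj}\sum_{t=1}^a\gamma^{t-1}\omega_j(-t)+I_k\frac{1-\gamma^a}{1-\gamma}-\vartheta\Big),\qquad\sigma_a^2=\sigma_B^2\,\frac{1-\gamma^{2a}}{1-\gamma^2}.
$$
Fix $\gamma,\sigma_B,\vartheta$ and a bound on the $|I_k|$. Put $\|W\|=\max_k\sum_j|W_{kj}|$. Substituting $\omega=(1+s)/2$ shows that (A) holds with
$$
\lambda=\frac{\|W\|}{2\sigma_B}\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad B=C(1+\|W\|). \tag{12}
$$

To check (B), take two pasts that agree on the last $D$ bins. If neuron $k$ fired in these bins, the two values of $u_k$ coincide. Otherwise the two expressions in parentheses differ by at most $C(1+\|W\|)\gamma^D$, and the two values of $\sigma_a\ge\sigma_B$ differ by at most $C\gamma^D$. So (B) holds with $\Gamma=C(1+\|W\|)$. If the leak is $0$, the memory is one bin and (B) holds with any rate.

Theorem 1(a) therefore applies whenever $\|W\|$ is bounded. For instance, if
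$$
\|W\|\le2\rho\,\sigma_B\sqrt{(1-\gamma)/(1+\gamma)},
$$
then $N^{3+o(1)}$ spin monomials achieve any fixed total error. For $p=\Phi$, the networks in the proof of Theorem 1(b) are Integrate and Fire networks with leak $0$.

### Gaussian synaptic weights

**Theorem 2.** *Fix $J>0$ and $\delta>0$. Let the $W_{kj}$ be independent centered Gaussian variables of variance $J^2/N$, and let the currents be deterministic and uniformly bounded. There are constants $c,C>0$ such that, with probability tending to $1$ as $N\to\infty$,*
$$
e^{c\sqrt N}\le K(\phi_W,\delta)\le e^{C\sqrt N\log N}.
$$
*The same bounds hold for $K^{01}(\phi_W,\delta)$.*

**Proof of the upper bound.** By concentration of chi-square variables, with probability tending to $1$ every row of $W$ has Euclidean norm at most $2J$. Then $\|W\|\le2J\sqrt N$, and by (12) we can take $\lambda=B=\Gamma=C\sqrt N$.

Apply Proposition 1 with $L=2\lambda$, $r=\rho/2$ and $\varepsilon=\delta/(8N)$. By (2), $\Phi'/\Phi=O(1+|u|)$ on the strip $|\operatorname{Im}u|\le r$, so we can take $M=O(N)$. The angle $\theta$ is of order $N^{-1/2}$, and $D=O(\log N)$. Hence $\log X$ and $d$ are $O(\sqrt N\log N)$, and (5) bounds $K$. Expanding into spike monomials costs a factor $2^{d+D+1}=e^{O(\sqrt N\log N)}$. ∎

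**Proof of the lower bound.** Put $m=\lceil e^{c\sqrt N}\rceil$, with $c$ to be chosen. The other constants below do not depend on $c$. Fix one kind of monomial, and let $\mathcal E$ be the set of matrices $W$ for which $m$ terms achieve distance at most $\delta$. This set is a countable union of closed sets, hence measurable. We show that $\mathbb P(W\in\mathcal E)\to0$.

**Step 1: resampling one row.** Obtain $W'$ from $W$ by drawing the first row again, independently. Conditioning on the other rows and using Jensen's inequality gives
$$
\mathbb P(W\in\mathcal E)^2\le\mathbb P(W\in\mathcal E,\ W'\in\mathcal E). \tag{13}
$$
Consider the trains that are constant in time and have $\omega_1=1$. On them,
$$
\phi_W-\phi_{W'}=\log\Phi(u)-\log\Phi(u'),\qquad u=b+\sum_{j\ge2}w_j(1+s_j).
$$
Here $w_j=W_{1j}/(2\sigma_B)$ and $b=(I_1-\vartheta+W_{11})/\sigma_B$. The quantities $u',w_j',b'$ are defined in the same way from $W'$.

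Put $\xi_j=\operatorname{sgn}w_j$. With probability tending to $1$,
$$
\begin{gathered}
|b|+|b'|+\sum_j(w_j^2+w_j'^2)\le C,\qquad\sum_j|w_j|\ge c_1\sqrt N,\\
\Big|\sum_jw_j\Big|+\Big|\sum_jw_j'\Big|+\Big|\sum_j\xi_jw'_j\Big|\le\log N.
\end{gathered} \tag{14}
$$
By (13), it is enough to show that for large $N$, (14) is incompatible with $W,W'\in\mathcal E$. Assume both. Subtracting the two potentials and adjusting the constant gives a polynomial $P$, with at most $2m$ terms, such that
$$
|P-\log\Phi(u)+\log\Phi(u')|\le\delta.
$$

**Step 2: reduction to one variable.** Let $U$ be a uniformly random subset of $\{2,\dots,N\}$, and silence the neurons $j\ge2$ outside $U$. By Chebyshev's inequality, with probability at least $1/2$ the sums over $U$ of $|w_j|$, $w_j$, $w'_j$ and $\xi_jw'_j$ are all within a constant of half the full sums. As in the proof of Theorem 1(b), the expected number of spin monomials in the restriction of $P$ is at most $2m$, for either kind of monomial. It is therefore at most $8m$ with probability at least $3/4$. Fix a set $U$ with both properties.

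By (14), $|u|$ and $|u'|$ are $O(\sqrt N)$. So $|P|\le CN$, and every spin coefficient of $P$ is at most $CN$ in modulus.

Let the spins in $U$ be independent with means $\xi_jz$, and put $Q(z)=\mathbb E_zP$. This is a polynomial in $z$, and the moduli of its coefficients sum to at most $CmN$. Its truncation $Q_d$ at degree $d=\lceil\log_2(CmN)\rceil$ is within $1$ of $Q$ on $[-1/2,1/2]$.

Put $\Lambda=\sum_{j\in U}|w_j|\ge c_1\sqrt N/3$. Then $\mathbb E_zu=\Lambda(z-z_0)$, with $z_0=O(\log N/\sqrt N)$. The mean $\mathbb E_zu'$ is affine in $z$, with coefficients $O(\log N)$. Both variances are bounded.

Since $(\log\Phi)''$ is bounded on $\mathbb R$, replacing $u$ and $u'$ by their means changes $\mathbb E_z[\log\Phi(u)-\log\Phi(u')]$ by $O(1)$. The function $z\mapsto\log\Phi(\mathbb E_zu')$ has Lipschitz constant $O(\log^2N)\le\Lambda$. Moreover, with $v_-=\min\{v,0\}$,
$$
|\log\Phi(v)+v_-^2/2|\le C(1+|v|)\qquad(v\in\mathbb R).
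$$
It follows that the polynomial $R(y)=-2\Lambda^{-2}\big(Q_d(z_0+y)+\log\Phi(\mathbb E_{z_0}u')\big)$ satisfies
$$
|R(y)-y_-^2|\le h^2+h|y|\quad\text{for }|y|\le\tfrac14,\qquad h=C/\Lambda. \tag{15}
$$

**Step 3: the degree is large.** Let $R_1$ be the affine function that agrees with $R$ at $\pm h$. Then
$$
T(y)=\frac{R(y)-R_1(y)}{y^2-h^2}
$$
is a polynomial of degree at most $d$. By (15), $|R(\pm h)|\le3h^2$, so $|R_1(y)|\le3h|y|$ for $|y|\ge h$. For $40h\le|y|\le1/4$ we get $|R-R_1-y_-^2|\le5h|y|\le y^2/8$, and therefore
$$
|T(y)-\mathbf 1_{y<0}|\le\tfrac14 .
$$

Let $A$ be the maximum of $|T|$ on $[-1/4,1/4]$. The oscillation of $T$ on $[-40h,40h]$ is at least $1/2$. If $A>2$, the maximum is attained in this small interval, and the oscillation is at least $A-1/4$. In both cases the oscillation is at least $A/4$.

On the other hand, Bernstein's inequality gives $|T'|\le5dA$ on $[-1/8,1/8]$, which contains $[-40h,40h]$ for large $N$. So the oscillation is at most $400hdA$. Hence
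$$
\lceil\log_2(CmN)\rceil=d\ge\frac1{1600h}\ge c_2\sqrt N .
$$
This is false for large $N$ if $c<c_2\log2$. ∎

## V. GENERAL CONCLUSION

The exponential size found in [1] is a feature of exact equivalence. Under (A) and (B), any fixed positive tolerance reduces it to a polynomial in $N$, and a fixed tolerance per neuron reduces it to $O(N)$. Neither sparse connectivity nor special values of the weights are needed. For spin monomials, the worst-case exponent depends on the model only through the ratio $\lambda/\rho$. With dense Gaussian weights of variance $J^2/N$, the size at fixed total error is subexponential but exceeds every power of $N$.

By (1), our upper bounds also hold for the Kullback–Leibler rate. Our lower bounds are proved only for the uniform distance, which takes rare spike trains into account, and the optimal exponent for the Kullback–Leibler rate may be smaller. We have also not determined the exact exponent for spike monomials in Theorem 1, or whether the factor $\log N$ in Theorem 2 is necessary.
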